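\documentclass[11pt]{article}

\usepackage{microtype}
\usepackage{booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{amsmath,amssymb,mathtools,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nep}{n_{\mathrm{epochs}}}
\newcommand{\Leff}{\mathcal{L}_{\mathrm{eff}}}

\begin{document}

\title{UMAP Can Move Its Spectral Clusters Along Any Vector Field}
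\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
UMAP is usually explained through a loss that it minimizes, and Yang (2026) has argued that its optimization phase only refines a spectral clustering of the fuzzy $k$-nearest neighbor graph. We show how far this description can be taken. When all weighted degrees of the graph are equal, UMAP's mean dynamics is a gradient flow and converges. We prove that \textbf{once the degrees may differ by a factor $1+\eta$, for any $\eta>0$, the arrangement of the clusters can approximately follow any prescribed vector field in a trapping region, for all time}. The examples are Euclidean data sets with an arbitrarily large eigenvalue ratio. They allow the default kernel, number of neighbors and number of negative samples, and they start from the spectral initialization at a large scale. The construction has three ingredients: (1) negative sampling makes a triangle of small clusters with unequal degrees propel itself; (2) weak edges steer the triangle; and (3) sums of steered thrusts approximate every vector field. At learning rate $\alpha$, the stochastic algorithm has the same behavior for exponentially many epochs in $1/\alpha$. In particular, a single data set can display every way of merging its $p$ clusters into two or more, over and over, and no loss function accounts for this motion.
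\end{abstract}

\section{Introduction}\label{sec:intro}

UMAP \citep{mcinnes} builds a weighted neighbor graph $V$, places the data at two Laplacian eigenvectors of $V$, and then moves the points by sampled attractions and repulsions. Users read the relative positions of the resulting clusters as the global structure of the data. Experiments suggest that this structure is largely inherited from the eigenvectors \citep{kobak}.

\citet{yang} proposed an explanation. The sampled updates are identified with the minimization of an effective loss. The attractive part of that loss is a Laplacian quadratic form, exactly for a Gaussian kernel and to first order for the Cauchy kernel. The conclusion drawn is that the whole algorithm is spectral clustering followed by a local refinement.

The identities for the attractive term are not in question. We ask whether they can be upgraded to a guarantee about what the algorithm does. One obstacle is known: a negative step moves only one of its two points, so the expected update is in general not a gradient \citep{damrich}. This looks harmless. The defect is proportional to differences of degrees, UMAP's degrees are typically close to constant, and removing the defect made no qualitative difference in the experiments of \citet{damrich}. Besides, a field that is not a gradient may still decrease some loss and converge. One might therefore hope for a guarantee when $V$ is nearly regular and has a large spectral gap. We show that there is none.

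\begin{quote}
\textbf{Main Result.} Prescribe a vector field, with a trapping region, on the shapes formed by $p\ge3$ points in the plane. There is a data set whose fuzzy graph is nearly regular and has $p$ sharply defined spectral clusters, such that UMAP's mean dynamics, started from a large-scale spectral initialization, keeps the clusters intact and moves them approximately along that vector field forever.
\end{quote}

The proof is a chain of simulations, in which every particle of one system is replaced by a tight bunch of particles of the next:
\[
\text{Vector field}\;\longleftarrow\;\text{Groups}\;\longleftarrow\;\text{Engines}\;\longleftarrow\;\text{Cells}\;\longleftarrow\;\text{UMAP on }V.
\]

\paragraph{Implications.} The theorem shows that (1) the description of UMAP as a minimizer, which is correct for regular graphs, fails under every tolerance on the degree ratio; (2) no other choice of loss repairs it; (3) a spectral gap does not make UMAP retain the arrangement given by the eigenvectors; and (4) the number of epochs alone can select which clusters appear to belong together. The examples are worst cases. Section~\ref{sec:tight} states what they do not cover.

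\section{Background}\label{sec:background}

\subsection{UMAP: Graph, Initialization and Updates}

We use the algorithm as described in \citep[Section 2.1]{yang}, with planar output, and we identify the plane with $\C$. For $y\neq0$ write $\kappa(y)=y/|y|^2$ and $\sgn y=y/|y|$. A configuration is \emph{collision-free} if its points are distinct.

\paragraph{Graph.} Let $\rho_i$ be the distance from data point $i$ to its nearest neighbor. If $j$ is one of the $k$ nearest neighbors of $i$, put $v_{j|i}=\exp(-(\mathrm{dist}(i,j)-\rho_i)/\sigma_i)$, and otherwise put $v_{j|i}=0$. The bandwidth $\sigma_i$ is fixed by $\sum_jv_{j|i}=\log_2k$. The fuzzy graph $V$ has weights and degrees
\[
v_{ij}=v_{j|i}+v_{i|j}-v_{j|i}v_{i|j},\qquad d_i=\sum_jv_{ij}.
\]

\paragraph{Initialization.} Let $L(w)$ denote the combinatorial Laplacian of a symmetric weight matrix $w$.

\begin{definition}[Spectral layout]
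Let $H$ be a positive diagonal matrix, and let $0=\lambda_1<\lambda_2<\lambda_3<\lambda_4\le\cdots$ be the eigenvalues of $L(w)\varphi=\lambda H\varphi$. The \emph{spectral layout} of $(w,H)$ is $H^{1/2}(\varphi_2+\ii\varphi_3)$, with the eigenvectors scaled so that its real and imaginary parts each have mean square $1/2$.
\end{definition}

For $(V,\diag(d_i))$ the two coordinates are the eigenvectors of the normalized Laplacian that UMAP uses. A \emph{spectral initialization of scale $\Lambda$} is any collision-free layout obtained by multiplying this spectral layout by $\Lambda$ and then moving each point by at most $1$. This allows for the small jitter that breaks ties. Changing the sign of an eigenvector only reflects the entire evolution, so we choose signs freely.

\paragraph{Updates.} Let $\Phi(y)=(1+a|y|^{2b})^{-1}$. Epoch $e=0,\dots,\nep-1$ has learning rate $\alpha_e=\alpha(1-e/\nep)$ and visits each ordered pair $(i,j)$ once. With probability $v_{ij}$, the visit consists of:
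\begin{itemize}
\item \textbf{one positive step,} $y_i\leftarrow y_i+\alpha_e\nabla\log\Phi(y_i-y_j)$;
\item \textbf{$m$ negative steps,} $y_i\leftarrow y_i+\alpha_e\nabla\log(1-\Phi)(y_i-y_l)$, each with a fresh uniform index $l$. The draw $l=i$ is skipped.
\end{itemize}
We write $Y_e$ for the layout after $e$ epochs and $t_e=\sum_{e'<e}\alpha_{e'}$ for the elapsed time. A run ends at time $\alpha(\nep+1)/2$.

\subsection{The Mean Flow and the Effective Loss}

Since $\nabla\log\Phi=-2b(1-\Phi)\kappa$ and $\nabla\log(1-\Phi)=2b\Phi\kappa$, averaging the updates gives the \emph{mean flow}
\begin{equation}\label{eq:mean}
y_i'=F_i(Y):=2b\sum_{j\ne i}\Bigl[\frac{md_i}{n}\Phi(y_i-y_j)-v_{ij}\bigl(1-\Phi(y_i-y_j)\bigr)\Bigr]\kappa(y_i-y_j).
\end{equation}
The effective loss of \citet{damrich}, which is also the one in Step 1 of \citet{yang}, is
\[
\Leff(Y)=-\sum_{i\ne j}\Bigl[v_{ij}\log\Phi(y_i-y_j)+\frac{md_i}{n}\log\bigl(1-\Phi(y_i-y_j)\bigr)\Bigr].
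\]
Differentiating it gives
\begin{equation}\label{eq:defect}
F_i=-\tfrac12\nabla_{y_i}\Leff+\frac{bm}{n}\sum_{j\ne i}(d_i-d_j)\,\Phi(y_i-y_j)\,\kappa(y_i-y_j).
\end{equation}

\subsection{Shapes and Targets}

The position, orientation and size of a UMAP plot carry no information. We therefore describe $p$ distinct points $X=(X_1,\dots,X_p)$ by their \emph{shape}
\[
\zeta(X)=\Bigl(\frac{X_I-X_1}{X_2-X_1}\Bigr)_{I=3}^{p}.
\]
The shapes form a connected open set $\Omega\subset\C^{p-2}$. We call $X$ \emph{isotropic} if $\sum X_I=\sum X_I^2=0$ and $\sum|X_I|^2=p$. This says that the two coordinates are centered and orthogonal with mean square $1/2$, as in the spectral layout of a regular graph. The regular $p$-gon is an example.

\begin{definition}[Target]
A \emph{target} $(f,K,X^0)$ consists of a continuous vector field $f$ on $\Omega$, a compact domain $K\subset\Omega$ with smooth boundary along which $f$ points strictly inward, and an isotropic configuration $X^0$ whose shape $\zeta^0$ is in the interior of $K$. A path $X(t)$ with shape $\zeta(t)$ \emph{follows} the target with accuracy $\eta$ and time unit $\tau$ if, for some $t_0\in[0,\eta\tau]$,
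\begin{equation}\label{eq:follow}
\zeta(t)\in K\ \text{ for all }t,\qquad|\zeta(t)-\zeta^0|\le\eta\ \text{ for }t\le t_0,\qquad|\tau\zeta'(t)-f(\zeta(t))|\le\eta\ \text{ for a.e. }t>t_0 .
\end{equation}
\end{definition}

For sets of configurations, \emph{compact} will always mean a set of collision-free configurations that is compact modulo translations.

\section{Main Result}\label{sec:main}

\begin{theorem}[UMAP Follows Any Target]\label{thm:main}
Fix integers $k\ge4$, $m\ge1$, $p\ge3$, kernel parameters $a>0$ and $b>1/2$, a target $(f,K,X^0)$ and an accuracy $\eta>0$. There are $n$ and $\Lambda_0$ with the following property. For every $\Lambda\ge\Lambda_0$ there are a time unit $\tau$ and a set of $n$ points in $\R^{n-1}$, divided into $p$ groups of equal size, such that:
\begin{enumerate}
\item[\textup{(a)}] \textbf{(Graph)} The fuzzy graph is connected and $\max_id_i\le(1+\eta)\min_id_i$. The eigenvalues of its normalized Laplacian satisfy $\lambda_2<\lambda_3<\lambda_4$ and $\lambda_p\le\eta\lambda_{p+1}$.
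\item[\textup{(b)}] \textbf{(Mean flow)} From every spectral initialization $Y^0$ of scale $\Lambda$, the solution of~\eqref{eq:mean} exists for all $t\ge0$ and stays in a compact set. The group centroids $X(t)$ satisfy~\eqref{eq:follow}, and at all times every group has diameter at most $\eta\min_{I\ne J}|X_I-X_J|$.
\item[\textup{(c)}] \textbf{(Stochastic algorithm)} For each such $Y^0$ there is $c>0$ such that the following holds with probability at least $1-\exp(-c/\alpha)$ whenever $\alpha\le c$ and $\nep\le\exp(c/\alpha)$. There is a path $\tilde Y$ with the centroid and diameter properties in \textup{(b)} such that $\|Y_e-\tilde Y(t_e)\|_\infty\le\eta$ for all $e\le\nep$.
\end{enumerate}
\end{theorem}

The hypotheses include $k=15$, $m=5$, the Cauchy kernel $b=1$, and the fitted value $b\approx0.79$ quoted in \citep{yang}.

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

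There are four steps, one for each system in the chain. The five lemmas they use are stated and proved in Appendix~\ref{app}.

A \emph{system} consists of particles divided into $p$ groups, a continuous translation-invariant vector field $\mathcal F$ on an open set of collision-free configurations, and an initial configuration $z^0$. A \emph{$\delta$-path} is a piecewise $C^1$ path $z$ in that open set, defined on any interval $[0,T]$, with
\[
\|z(0)-z^0\|_\infty\le\delta,\qquad\|z'-\mathcal F(z)\|_\infty\le\delta .
\]
The system is \emph{robust} if there are $\delta,\tau>0$ such that all $\delta$-paths stay in one compact subset of the domain and have group centroids satisfying~\eqref{eq:follow}. We show that each of the four systems is robust.

In each step, estimates are derived up to the first exit from a stated region. They place the path in the interior of that region, so no exit occurs. Implied constants may depend on everything fixed in earlier steps. They never depend on $T$ or on the small parameters of the current step.

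\paragraph{Step 1: Steered groups follow the target.}

Fix a compact neighborhood $K^+\subset\Omega$ of $K$, and let
\[
P_I(X)=\sum_{J\ne I}|X_I-X_J|^{-2b}\kappa(X_I-X_J).
\]
Write $X=\bar X+R\hat X$, where $\bar X$ is the centroid, $R>0$ and $\sum|\hat X_I|^2=p$. At $\hat X$, take the velocity $(0,0,(\hat X_2-\hat X_1)f(\zeta))$ and subtract a translation and a dilation so that it preserves $\bar X$ and $R$. Call the result $\hat f(\hat X)$. It commutes with rotations and gives $\zeta'=f(\zeta)$. Define
\[
G^*(X)=\hat f(\hat X)-P(\hat X),\qquad\text{so that}\qquad G^*(X)+P(X)=\hat f(\hat X)+(R^{-2b-1}-1)P(\hat X).
\]
Consider a $2\delta$-path of $G^*+P$ from $X^0$, in the region $\zeta\in K^+$, $\frac12\le R\le2$. It satisfies
\[
R'=\frac{R^{-2b-1}-1}{p}\sum_{I<J}|\hat X_I-\hat X_J|^{-2b}+O(\delta),\qquad\zeta'=f(\zeta)+O(|R-1|+\delta).
\]
The first equation keeps $|R-1|=O(\delta)$. Hence $\zeta'=f(\zeta)+O(\delta)$, and for small $\delta$ the shape cannot cross $\partial K$. Fix $\delta=\delta_1$ so small that~\eqref{eq:follow} holds with $\tau=1$ and $t_0=0$.

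For a group $I$ and a complex vector $\gamma=(\gamma_J)_{J\ne I}$, put
\[
S_I^\gamma(X)=\sum_{J\ne I}\gamma_J\,\kappa(X_J-X_I),\qquad Q^+=\sum_{J\ne I}\gamma_J(X_J^0-X_I^0),\qquad Q^-=\sum_{J\ne I}\bar\gamma_J(X_J^0-X_I^0).
\]
Call $\gamma$ \emph{admissible} if $S_I^\gamma(X)\ne0$ whenever $\zeta(X)\in K^+$, and
\begin{equation}\label{eq:adm}
|Q^-|<|Q^+|,\qquad\re\bigl(Q^+/S_I^\gamma(X^0)\bigr)>0 .
\end{equation}
In Step 3, these two inequalities will ensure that the eigenvectors give each triangle the right handedness and roughly the right heading.

We have $G^*(\lambda X+c)=\sgn(\lambda)G^*(X)$ for all complex $\lambda\ne0$ and $c$. By Lemma~\ref{lem:dense} there are coefficients $\theta_{Il}\in\C$ and admissible vectors $\gamma^{Il}$ such that
\[
G_I(X)=\sum_{l=1}^M\theta_{Il}\sgn S_I^{\gamma^{Il}}(X)
\]
is within $\delta_1$ of $G^*_I(X)$ whenever $\zeta(X)\in K^+$. Adding zero coefficients, we use the same $M\ge2$ for all $I$. A $\delta_1$-path of $G+P$ is a $2\delta_1$-path of $G^*+P$. So the \emph{group system} $X'=G(X)+P(X)$, started at $X^0$ and defined where $\zeta$ is interior to $K^+$, is robust.

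\paragraph{Step 2: A bundle of engines acts as a group.}

Replace group $I$ by $M$ particles $e=(I,l)$, called \emph{engines}. Put $\Theta_e=3M^2\theta_{Il}$. Put $\gamma_{eg}=\gamma^{Il}_J/M$ if engine $g$ is in a group $J\ne I$, and $\gamma_{eg}=0$ if $g$ is in group $I$. The \emph{engine system} is
\begin{gather}
x_e'=\Theta_e\sgn S_e(x)+P_e(x),\label{eq:engine}\\
S_e(x)=\sum_{g\ne e}\gamma_{eg}\kappa(x_g-x_e),\qquad P_e(x)=3\sum_{g\ne e}\bigl(|x_e-x_g|^{-2b}-w_{eg}\bigr)\kappa(x_e-x_g).\notag
\end{gather}
It is defined where all $S_e\ne0$, and it starts at the spectral layout $x^0$ of $(w,\mathrm{Id})$.

\textit{The weights $w$.} Let $\varphi_2,\varphi_3\in\R^{pM}$ be the unit vectors proportional to $(I,l)\mapsto\re X_I^0$ and $(I,l)\mapsto\im X^0_I$. By isotropy they are orthogonal to each other and to $\mathbf 1$. Let $\Pi$ be the projection onto $\mathbf 1^\perp$, and let $L_{\rm gr}$ be the Laplacian of the union of the complete graphs on the groups. For a small $\ell>0$ set
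\[
L_0=\ell^{-2b}L_{\rm gr}+\ell\,\bigl(\Pi-2c_0\varphi_2\varphi_2^\top-c_0\varphi_3\varphi_3^\top\bigr),
\]
where $c_0\in(0,\frac12)$ is fixed so that all off-diagonal entries of the bracket are negative. The eigenvalues of $L_0$ are $0$, $\ell(1-2c_0)$, $\ell(1-c_0)$, then $\ell$ with multiplicity $p-3$, and finally $\ell+M\ell^{-2b}$.

Unit vectors with distinct entries are dense in the unit sphere of $\mathbf1^\perp$. So there is an orthogonal matrix $\mathsf O$, fixing $\mathbf1$ and as close to the identity as we wish, such that $\mathsf O\varphi_2$ has distinct entries. Define $w$ by $L(w)=\mathsf OL_0\mathsf O^\top$. For $\mathsf O$ close enough to the identity:
\begin{itemize}
\item all $w_{eg}$ are positive, and equal $\ell^{-2b}+O(\ell)$ within groups and $O(\ell)$ between groups;
\item $x^0$ is collision-free, and $|x^0_e-X^0_I|\le\ell$ for $e$ in group $I$.
\end{itemize}
For small $\ell$ we also have $\lambda_p/\lambda_{p+1}\le\eta/2$.

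\textit{The motion.} Take $\delta\le\ell/2$, also smaller than a quarter of the least distance in $x^0$. Let $D_0$ be the constant of Lemma~\ref{lem:confine} for $M$ particles with $\mathcal R(\rho)=\rho^{-2b-1}$ and $\mathcal A_{eg}(\rho)=1/\rho$. Consider a $\delta$-path in the region where the groups have diameter at most $(D_0+1)\ell$ and the centroids $X$ lie in a fixed small neighborhood of the compact set from Step 1. There $S_e(x)=S_I^{\gamma^{Il}}(X)+O(\ell)$ is bounded away from zero.

In the variables $\tilde x=x/\ell$ and $\tilde t=3\ell^{-2b-2}t$, the engines of one group satisfy
\[
\frac{d\tilde x_e}{d\tilde t}=\sum_{g\ne e\text{ in the group}}\bigl(|\tilde x_e-\tilde x_g|^{-2b}-1\bigr)\kappa(\tilde x_e-\tilde x_g)+O\bigl(\ell^{2b+1}(1+1/\rho)\bigr),
\]
where $\rho$ is their least rescaled distance. For small $\ell$, Lemma~\ref{lem:confine} keeps the diameter of the group at most $D_0\ell$ and keeps its distances bounded below. Forces inside a group cancel in its centroid, so
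\[
X_I'=3M\bigl(G_I(X)+P_I(X)\bigr)+O(\ell).
\]
For small $\ell$, the path $X(t/3M)$ is therefore a $\delta_1$-path of the group system. Hence the engine system is robust, with some tolerance $\delta_2$ and with $t_0=0$.

\textit{A normalization.} Put $Q_e^+=\sum_g\gamma_{eg}(x_g^0-x_e^0)$ and $Q_e^-=\sum_g\bar\gamma_{eg}(x_g^0-x_e^0)$. For small $\ell$, the inequalities~\eqref{eq:adm} hold for $Q^\pm_e$ and $S_e(x^0)$. Fix such an $\ell$. Multiplying the row $(\gamma_{eg})_g$ by a complex $\lambda\ne0$ and dividing $\Theta_e$ by $\sgn\lambda$ does not change~\eqref{eq:engine}, and it multiplies $Q_e^-/Q_e^+$ by $\bar\lambda/\lambda$. We may thus assume
\begin{equation}\label{eq:normal}
|\gamma_{eg}|+|\gamma_{ge}|<w_{eg},\qquad Q_e^-/Q_e^+\in(-1,1),\qquad\re\bigl(Q_e^+/S_e(x^0)\bigr)>0 .
\end{equation}

\paragraph{Step 3: A triangle with unequal degrees acts as an engine.}

Replace each engine $e$ by three particles $(e,\sigma)$, $\sigma\in\Z/3\Z$, called \emph{cells}. Let $\omega=\exp(2\pi\ii/3)$, let $r>0$ be small, and put $\eps=r^{2b+1}$. The \emph{cell system} is
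\begin{equation}\label{eq:cell}
z_A'=\sum_{B\ne A}\bigl(h_A|z_A-z_B|^{-2b}-c_{AB}\bigr)\kappa(z_A-z_B),
\end{equation}
where, for $g\neq e$,
\[
h_{e\sigma}=1+\tfrac{2\eps}{\sqrt3}\re(\Theta_e\omega^{-\sigma}),\qquad c_{e\sigma,e\sigma'}=r^{-2b},\qquad c_{e\sigma,g\sigma'}=w_{eg}+\re(\gamma_{eg}\omega^\sigma)+\re(\gamma_{ge}\omega^{\sigma'}).
\]
The weights $c_{AB}$ are symmetric, and they are positive by~\eqref{eq:normal}. The system starts at the spectral layout $z^0$ of $(c,\diag h)$. We study its $\eps$-paths as $r\to0$, in the Fourier coordinates
\[
z_{e\sigma}=x_e+\tfrac{r}{\sqrt3}U_e\bigl(\omega^\sigma+\mu_e\omega^{-\sigma}\bigr),\qquad rU_e=\tfrac1{\sqrt3}\sum_\sigma\omega^{-\sigma}z_{e\sigma},\qquad rU_e\mu_e=\tfrac1{\sqrt3}\sum_\sigma\omega^{\sigma}z_{e\sigma}.
\]
Here $x_e$ is the centroid of the triangle. When $\mu_e=0$ the triangle is equilateral with side $r|U_e|$, and we think of $\arg U_e$ as its heading.

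\textit{The initial triangle.} On vectors that are constant on triangles, the limiting eigenvalue problem of Lemma~\ref{lem:eigen} is that of $3L(w)$. So the lowest $pM$ eigenvalues converge to those of $3L(w)$, and $z^0_{e\sigma}\to x_e^0$. For either of the two eigenvectors $\varphi$, row $(e,\sigma)$ of the eigenvalue equation is
\[
r^{-2b}\Bigl(3\varphi_{e\sigma}-\sum_{\sigma'}\varphi_{e\sigma'}\Bigr)+\sum_{g\ne e}\sum_{\sigma'}c_{e\sigma,g\sigma'}(\varphi_{e\sigma}-\varphi_{g\sigma'})=\lambda h_{e\sigma}\varphi_{e\sigma}.
\]
Multiply by $\omega^{\mp\sigma}$, sum over $\sigma$, and use
\begin{equation}\label{eq:fourier}
\sum_\sigma\re(\gamma\omega^\sigma)=0,\qquad\sum_\sigma\omega^{-\sigma}\re(\gamma\omega^\sigma)=\tfrac32\gamma,\qquad\sum_\sigma\omega^{\sigma}\re(\gamma\omega^\sigma)=\tfrac32\bar\gamma .
\end{equation}
The right-hand side tends to zero. Combining the two eigenvectors gives $r^{-2b}\sum_\sigma\omega^{\mp\sigma}(\varphi_2+\ii\varphi_3)_{e\sigma}\to\frac32Q_e^\pm$. The factor $h^{1/2}$ and the initial error of an $\eps$-path change positions by $O(\eps)=o(r^{2b})$. Therefore
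\begin{equation}\label{eq:init}
U_e(0)=r^{2b-1}\Bigl(\tfrac{\sqrt3}{2}Q_e^++o(1)\Bigr),\qquad\mu_e(0)=Q_e^-/Q_e^++o(1).
\end{equation}
In particular $U_e(0)\to0$, because $b>1/2$.

\textit{The equations.} Drop the index $e$ from $U$ and $\mu$, and put $\nu=|U|^{2b}$. Fix $\mu_1<1$ larger than every $|Q_e^-/Q_e^+|$. We work in the region where $x$ lies in a fixed small neighborhood of the compact set from Step 2, and every triangle has $|\mu|\le\mu_1$ and $\nu\le1+b/2$. The force on the cell $(e,\sigma)$ has three parts.
\begin{enumerate}
\item \emph{The internal force with $h$ replaced by $1$.} The side opposite to $\sigma$ is $z_{e,\sigma+1}-z_{e,\sigma-1}=\ii rU\omega^\sigma(1-\mu\omega^\sigma)$. It exerts on its endpoints $\sigma\pm1$ this vector times $\pm(r|U|)^{-2b-2}g_\sigma$, where
\[
g_\sigma=|1-\mu\omega^\sigma|^{-2b-2}-\nu|1-\mu\omega^\sigma|^{-2}.
\]
Put $\Gamma_0=\sum g_\sigma$ and $\Gamma_1=\sum\omega^\sigma g_\sigma$. These forces do not move $x_e$. They contribute $(r|U|)^{-2b-2}U$ times $\Gamma_0-\mu\Gamma_1$ to $U'$, and the same factor times $\mu\Gamma_0-\bar\Gamma_1$ to $(U\mu)'$.
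\item \emph{The internal force due to $h-1$.} Evaluating at $\mu=0$ and using homogeneity, it equals
\[
2\re(\Theta_e\omega^{-\sigma})\,\omega^\sigma\,U|U|^{-2b-2}+O(|\mu||U|^{-2b-1}).
\]
The main term has mean $\Theta_eU|U|^{-2b-2}$ over $\sigma$, and it contributes nothing to $U'$. So it produces thrust but no torque.
\item \emph{The force from other triangles.} Together with the error of the path, it equals
\[
P_e(x)+3\sum_{g\ne e}\re(\gamma_{eg}\omega^\sigma)\kappa(x_g-x_e)+O(r).
\]
\end{enumerate}
Adding the parts and using~\eqref{eq:fourier}, we obtain
\begin{align}
x_e'&=\Theta_eU|U|^{-2b-2}+P_e(x)+O\bigl(|\mu||U|^{-2b-1}+r\bigr),\label{eq:x}\\
U'&=(r|U|)^{-2b-2}U(\Gamma_0-\mu\Gamma_1)+\frac1r\Bigl[\tfrac{3\sqrt3}{2}S_e(x)+O\bigl(|\mu||U|^{-2b-1}+r\bigr)\Bigr],\label{eq:U}\\
\mu'&=(r|U|)^{-2b-2}\bigl(\mu^2\Gamma_1-\bar\Gamma_1+O(\eps)\bigr).\notag
\end{align}
In the triangle's own clock $ds=(r|U|)^{-2b-2}dt$, the last two equations become
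\begin{equation}\label{eq:fast}
\frac{d\log U}{ds}=\Gamma_0-\mu\Gamma_1+O(\eps),\qquad\frac{d\mu}{ds}=\mu^2\Gamma_1-\bar\Gamma_1+O(\eps).
\end{equation}

\textit{The triangle becomes equilateral.} Up to $O(\eps)$, equation~\eqref{eq:fast} is an autonomous system for $(\nu,\mu,\arg U)$ that is smooth at $\nu=0$. By~\eqref{eq:init} and~\eqref{eq:normal}, the initial values tend to $\nu=0$ and a real $\mu\in(-1,1)$. Along the limiting solution, $\nu$ stays zero, $\mu$ stays real, and
\[
\Gamma_1=(1-\mu)^{-2b-2}-(1+\mu+\mu^2)^{-b-1}
\]
has the sign of $\mu$. So $d\mu/ds=-(1-\mu^2)\Gamma_1$ drives $\mu$ monotonically to zero, while $\arg U$ is constant. By continuous dependence, for each $\mu_0>0$ there is $s_0$, independent of $r$, at which $|\mu|\le\mu_0$, $\nu\asymp r^{2b(2b-1)}$, and $\arg U$ has changed by $o(1)$.

Near $\mu=0$ we have $g_\sigma=1-\nu+2(b+1-\nu)\re(\mu\omega^\sigma)+O(|\mu|^2)$. Hence $\Gamma_0=3(1-\nu)+O(|\mu|^2)$ and $\Gamma_1=3(b+1-\nu)\bar\mu+O(|\mu|^2)$. Writing $\Delta=|\mu|^2+\eps$, we get
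\[
\frac{d\mu}{ds}=-3(b+1-\nu)\mu+O(\Delta),\qquad\frac{d\nu^{-1}}{ds}=-6b(\nu^{-1}-1)+O(\Delta\nu^{-1}),\qquad\frac{d\arg U}{ds}=O(\Delta).
\]
Fix $\mu_0$ small. The first equation gives $|\mu|\le\mu_0\exp(-b(s-s_0))+O(\eps)$. The second then prevents $\nu$ from reaching $1+b/2$, and gives $\frac{d}{ds}|\nu^{-1}-1|\le-5b|\nu^{-1}-1|+O(\Delta)$. So there is $s_1=O(\log(1/r))$ such that
\begin{equation}\label{eq:rigid}
|\mu|+|\nu-1|=O(\eps)\qquad\text{for all }s\ge s_1 .
\end{equation}
Up to $s_1$, the heading changes by $O(\mu_0^2)+o(1)\le\pi/8$. The elapsed time $t$ and, by~\eqref{eq:x}, the displacement of $x_e$ are both $O(r^{2b+2}s_1)=o(r^2)$.

\textit{The triangle turns toward $S_e$.} Let $\vartheta=\arg(U/S_e(x))$. Once~\eqref{eq:rigid} holds, we have $x_e'=O(1)$ and $\mu\Gamma_1=O(\eps^2)$. Since $\Gamma_0$ is real, \eqref{eq:U} gives
\[
(\arg U)'=-\frac{3\sqrt3}{2r}|S_e(x)|\sin\vartheta+O(1).
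\]
At $t=r^2$, therefore, all triangles satisfy~\eqref{eq:rigid}, $x=x^0+o(1)$, and $|\vartheta|\le\pi/2+\pi/8+o(1)\le3\pi/4$. The bound $\pi/2$ comes from~\eqref{eq:init} and~\eqref{eq:normal}. From then on $(\arg S_e(x))'=O(1)$, so the displayed formula holds for $\vartheta'$ as well. As $|S_e|$ is bounded below, $\vartheta=O(r)$ for all $t\ge\sqrt r$.

For $t\ge\sqrt r$, equation~\eqref{eq:x} is now the engine system~\eqref{eq:engine} up to an error $O(r)$. For $t\le\sqrt r$ we have $x(t)=x^0+o(1)$. Thus for small $r$ the path $x(\sqrt r+\cdot)$ is a $\delta_2$-path of the engine system. Throughout, the sides of the triangles are bounded below by a multiple of $r^{2b}$ and above by a multiple of $r$. So the cell system is robust, with tolerance $\eps$ and $t_0=\sqrt r$. We fix $r$ so small that also $\max h\le(1+\eta)\min h$ and $\lambda_p/\lambda_{p+1}<\eta$, and that Lemma~\ref{lem:data} applies to $h$.

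\paragraph{Step 4: A cluster of data points acts as a cell.}

There are $N=3pM$ cells. Put $q=4k(N-1)$ and $n=Nq$. For large $\Lambda$, Lemma~\ref{lem:data} provides a data set with $q$ points in each cell, in which every point of cell $A$ has degree exactly $dh_A$ and the total weight between cells $A$ and $B$ is
\[
C_{AB}=\frac{mdq^2}{an}\,\Lambda^{-2b}c_{AB}.
\]

Apply Lemma~\ref{lem:eigen} to $\Lambda^{2b}L(V)$ and $H=\diag(d_i)$. On vectors that are constant on cells, the limiting problem is that of $(c,\diag h)$, up to a constant factor in the eigenvalues. This proves (a). It also shows that the spectral layout tends to $z^0_A$ on cell $A$ and varies by $O(\Lambda^{-2b})$ within that cell. Since $b>1/2$, every cell has diameter at most $2+o(1)$ in $Y^0$.

Take $\delta\le\Lambda^{-2b-2}$, also smaller than a quarter of the least distance in $Y^0$, and consider a $\delta$-path of~\eqref{eq:mean}. Let $\Lambda z_A$ be the centroid of cell $A$. All degrees in this cell are equal, so its internal forces are reciprocal. They have the form in Lemma~\ref{lem:confine}, with
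\[
\mathcal R(\rho)=\frac{2bmdh_A}{n}\,\frac{\Phi(\rho)}{\rho},\qquad\mathcal A_{ij}(\rho)=2b\,v^\infty_{ij}\,\frac{1-\Phi(\rho)}{\rho},
\]
where $v_{ij}^\infty$ is the limit of $v_{ij}$ as $\Lambda\to\infty$. Using $v^\infty$ in place of $v$ causes an error $o(1)$, because $(1-\Phi(\rho))/\rho$ is bounded. Let $D_1$ be the largest of the diameter bounds that the lemma gives for the $N$ cells.

We work in the region where the cells have diameter at most $D_1+1$ and $z$ lies in a fixed small neighborhood of the compact set from Step 3. Forces between cells are then $O(\Lambda^{-2b-1})$. So the lemma keeps each cell's diameter at most $D_1$ and its distances bounded below. Internal forces cancel exactly in the centroid. For $i\in A$ and $j\in B\neq A$ we have $y_i-y_j=\Lambda(z_A-z_B)+O(1)$, and hence
\[
\Phi(y_i-y_j)=a^{-1}\Lambda^{-2b}|z_A-z_B|^{-2b}\bigl(1+O(1/\Lambda)\bigr).
\]
Averaging~\eqref{eq:mean} over $i\in A$ gives
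\[
\frac{an\Lambda^{2b+2}}{2bmdq}\;z_A'=\sum_{B\ne A}\bigl(h_A|z_A-z_B|^{-2b}-c_{AB}\bigr)\kappa(z_A-z_B)+O(1/\Lambda).
\]
For $\Lambda\ge\Lambda_0$, with $\Lambda_0$ independent of the jitter, $z$ is thus an $\eps$-path of the cell system after a linear change of time. So the mean flow is robust.

The exact solution is a $\delta$-path on every compact interval of existence. It therefore stays in a compact set, exists for all time, and satisfies~\eqref{eq:follow}. Along any $\delta$-path, each group has diameter at most $\Lambda(D_0\ell+O(r))+2D_1$. The group centroids are at distance at least $c_1\Lambda$, with $c_1>0$ fixed in Step 1. Taking $\ell$, then $r$, then $1/\Lambda$ small enough gives the diameter bound in (b). Finally, Lemma~\ref{lem:sgd} keeps the stochastic iterates close to a $\delta$-path, which proves (c).\hfill$\square$

\subsection{Synthesis: Every Clustering from One Data Set}

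Let $\mathcal P$ be a partition of the $p$ groups into at least two blocks, and fix a margin $\mathsf L\ge1$. A layout \emph{displays} $\mathcal P$ if every distance between points in different blocks exceeds $\mathsf L$ times every distance between points in a common block.

\begin{corollary}\label{cor:all}
For every $p\ge3$, $\mathsf L\geq1$ and $\eta>0$ there is a data set as in Theorem~\ref{thm:main} whose mean flow $Y(t)$ from a spectral initialization has the following properties.
\begin{enumerate}
\item[\textup{(i)}] In every time interval of length $3\tau$, it displays every partition $\mathcal P$.
\item[\textup{(ii)}] If $Y(t)$ displays $\mathcal P$, then so does the output of the stochastic algorithm with $\nep=\lceil2t/\alpha\rceil$, with probability tending to $1$ as $\alpha\to0$.
\item[\textup{(iii)}] The mean flow has a trajectory with property \textup{(i)} along which every Lyapunov function is constant. Here a Lyapunov function is any continuous translation-invariant function of collision-free layouts that never increases along the mean flow.
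\end{enumerate}
\end{corollary}

\begin{proof}
For each $\mathcal P$, the shapes of $p$ points that display $\mathcal P$ with margin $2\mathsf L$ form a nonempty open set $\Omega_{\mathcal P}$. Since $\Omega$ is a connected open set of dimension at least two, a smooth simple closed curve passes through the shape of the regular $p$-gon and through every $\Omega_{\mathcal P}$. Let $K\cong(\R/\Z)\times\{|u|\le1\}$ be a tubular neighborhood of the curve, so thin that each $\Omega_{\mathcal P}$ contains a whole cross-section. Put $f=(1,-u)$ in these coordinates and extend it continuously.

Apply the theorem with an accuracy at most $\min(\eta,1/(8\mathsf L))$, and so small that the circular coordinate advances at speed at least $1/(2\tau)$ after $t_0$. Every cross-section is then met in every interval of length $3\tau$. At such a time, the diameter bound shows that the full layout has margin at least $\frac{3/4}{5/4}\cdot2\mathsf L=1.2\mathsf L$. This proves (i).

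Part (ii) follows from Lemma~\ref{lem:sgd}, since by Gronwall's inequality $\delta$-paths converge to $Y$ on bounded intervals as $\delta\to0$.

For (iii), choose $t_j\to\infty$ such that $Y(t_j)$ converges modulo translations. Then $Y(t_j+\cdot)$ converges, modulo translations and locally uniformly, to a trajectory $Y_*$. It inherits (i) with margin at least $1.2\mathsf L$. A Lyapunov function is monotone and bounded along $Y$, so it has a limit, and it equals that limit at every point of $Y_*$.
\end{proof}

\section{Analysis and Discussion}\label{sec:discussion}

\subsection{Tightness of the Result}\label{sec:tight}

The degree ratio $1+\eta$ in Theorem~\ref{thm:main} cannot be replaced by $1$. This follows from~\eqref{eq:defect} by a standard argument.

\begin{proposition}\label{prop:regular}
Let $V$ be connected. If all degrees are equal, then the mean flow converges from every collision-free layout to a critical point of $\Leff$. The same holds for arbitrary degrees if every positive and negative step moves both of its points, by opposite amounts.
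\end{proposition}

\begin{proof}
The mean field is $-\frac12\nabla\Leff$ in the first case and $-\nabla\Leff$ in the second. All terms of $\Leff$ are nonnegative, and some term diverges if two points collide or an edge becomes infinitely long. The centroid is conserved. So the trajectory stays in a bounded set away from collisions, where $\Leff$ is real analytic. By \L ojasiewicz's theorem \citep{loj}, a gradient trajectory of a real analytic function that stays in a compact subset of its domain converges to a critical point.
\end{proof}

\begin{table}[h]
\centering
\caption{Long-time behavior of the mean flow on connected fuzzy graphs.}
\vskip 0.1in
\begin{small}
\begin{tabular}{lll}
\toprule
\textbf{Updates} & $\max d_i/\min d_i$ & \textbf{Behavior}\\
\midrule
Both points move & arbitrary & Converges\\
UMAP & $=1$ & Converges\\
UMAP & $\le1+\eta$, any $\eta>0$ & Can follow any target\\
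\bottomrule
\end{tabular}
\end{small}
\end{table}

The theorem has the following limits.
\begin{itemize}
\item \textbf{Scale.} The initialization must be large compared with the width of the kernel. Dividing a layout by $\lambda$ turns $(a,\alpha)$ into $(a\lambda^{2b},\alpha/\lambda^2)$. So the theorem also holds at any fixed initial scale, with proportionally smaller jitter, if $a$ is large. We do not prove it with the scale and $a$ both at their defaults.
\item \textbf{Learning rate.} Part (c) needs a small $\alpha$, and says nothing about $\alpha=1$.
\item \textbf{Variants.} The reference software moves both ends of a positive step \citep{damrich}. Up to a factor $2$ in time, this replaces $m$ by $m/2$ in~\eqref{eq:mean}, and the proof is unchanged. We do not treat the software's gradient clipping and softened repulsion, or the Gaussian kernel.
\item \textbf{Size.} The data are high-dimensional and purpose-built. We give no bound on $n$, and the time unit has order $\Lambda^{2b+2}$.
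\end{itemize}

\subsection{Relationship to Prior Work}

The closest results on neighbor embeddings are these.
\begin{itemize}
\item \citet{damrich} computed the expected update and showed that in general it is not the gradient of a loss. That leaves open whether the flow converges and whether some other function decreases along it. Corollary~\ref{cor:all} answers both questions in the negative.
\item \citet{ibumap} base a synchronous optimizer on the degree-weighted repulsive field and study it experimentally. \citet{bohm} and \citet{islam} analyze how the strength and form of the forces affect the picture.
\item \citet{bergam}, \citet{limossel} and \citet{haridas} construct misleading minimizers or critical points of the $t$-SNE energy. Those are resting states of a gradient flow, whereas our layouts never come to rest. Our realization of a graph by nearly equidistant points uses the same idea as \citep{bergam}.
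\end{itemize}

Several other ideas in the proof come from elsewhere. That unequal action and reaction can propel a bound group of particles is known in active matter \citep{soto,zhang}. It is also known in formation control, where mismatched target distances set a rigid formation in motion \citep{mou} and can be used to maneuver it \citep{marina}. Our engines resemble the vehicles of \citet{braitenberg}. Showing that a class of models contains arbitrary dynamics follows the example of \citet{smale}. Lemma~\ref{lem:dense} uses the differentiation argument of \citet{leshno}, and Lemma~\ref{lem:sgd} is a version of the ODE method \citep{benaim}. What is new, to our knowledge, is that UMAP's own forces, graph and initialization suffice to build, start and steer such a machine.

\subsection{Implications for Practitioners}

\begin{enumerate}
\item \textbf{Number of epochs:} The decaying learning rate stops the clock at about $\alpha\nep/2$. A layout that has stopped moving at the end of a run need not be near an equilibrium.
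\item \textbf{Spectral diagnostics:} A large gap and nearly equal degrees do not certify the relative positions of clusters. For $p=3$, our examples have an arbitrarily large ratio directly after the two eigenvalues used for initialization.
\item \textbf{Negative samples:} Moving the negative sample too, as \citet{damrich} do in their analysis, makes the mean flow converge on every connected graph, including ours.
\end{enumerate}

\section{Conclusion}

On regular graphs, UMAP's mean flow descends the effective loss that \citet{yang} relates to spectral clustering. An arbitrarily small spread of degrees is enough to replace this descent by any prescribed motion of the clusters. A guarantee for UMAP's global layout must therefore use something beyond the spectral gap and the degree ratio, such as the running time, the initial scale or a model for the data. Whether persistent motion occurs with all parameters at their defaults, or on random samples, remains open.

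\newpage
\appendix
\section{Proof Details}\label{app}

\subsection{Steered Thrusts Are Dense}

\begin{lemma}\label{lem:dense}
Fix a group $I$. Let $g$ be a continuous complex function on $\{X:\zeta(X)\in K^+\}$ with $g(\lambda X+c)=\sgn(\lambda)g(X)$ for all complex $\lambda\ne0$ and $c$. Then $g$ is a uniform limit of complex linear combinations of the functions $\sgn S_I^\gamma$ with $\gamma$ admissible.
\end{lemma}

\begin{proof}
We have $S_I^\gamma(\lambda X+c)=S_I^\gamma(X)/\bar\lambda$, and $K^+$ is compact. So the admissible vectors form an open set.

This set is nonempty. An isotropic configuration is not collinear, so there are $J,J'$ for which $u=X^0_J-X^0_I$ and $u'=X^0_{J'}-X^0_I$ are independent over $\R$. Take $\gamma_J=1$ and $\gamma_{J'}=\ii t$ with $t$ real, and let the other entries be zero. At $t=0$, the function $S_I^\gamma$ has no zeros and $Q^+/S^\gamma_I(X^0)=|u|^2>0$. Both conditions persist on $K^+$ for small $t$. Moreover $|Q^+|^2-|Q^-|^2=4t\re(\ii\bar uu')$, which is positive for one sign of $t$.

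Fix an admissible $\gamma$ and put $\chi_J=\kappa(X_J-X_I)/S_I^\gamma(X)$. The functions $\chi_J$ depend only on the shape. They separate shapes, because their ratios determine all ratios $(X_{J'}-X_I)/(X_J-X_I)$. For small $\beta\in\C^{p-1}$, the vector $\gamma+\beta$ is admissible and
\[
\frac{\sgn S_I^{\gamma+\beta}}{\sgn S_I^\gamma}=(1+\beta\cdot\chi)^{1/2}\,(1+\bar\beta\cdot\bar\chi)^{-1/2}.
\]
The closed complex span of these functions in $C(K^+)$ contains their derivatives in $\beta$ and $\bar\beta$ at $0$, which are uniform limits of finite differences. Neither exponent is a nonnegative integer, so these derivatives are nonzero multiples of all the monomials in $\chi$ and $\bar\chi$. By the Stone--Weierstrass theorem, the span is all of $C(K^+)$. It therefore contains $g/\sgn S_I^\gamma$, which depends only on the shape.
\end{proof}

\subsection{Confinement of a Bunch of Particles}

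\begin{lemma}\label{lem:confine}
Let $\mathcal R>0$ be smooth and decreasing on $(0,\infty)$, with $\int_0^1\mathcal R=\infty$ and $\int_1^\infty\mathcal R<\infty$. For distinct $i,j\le q$, let $\mathcal A_{ij}=\mathcal A_{ji}\ge0$ be smooth on $(0,\infty)$, bounded on $[1,\infty)$, and $o(\mathcal R)$ at $0$. Suppose that the pairs with $\int_1^\infty\mathcal A_{ij}=\infty$ form a connected graph. Then there are $\eps_0>0$ and $D_0\ge3$ with the following property. Let $y(t)$ be a collision-free piecewise $C^1$ path with least distance $\rho(t)$, such that $\diam y(0)\le3$ and
\[
\Bigl|y_i'-\sum_{j\ne i}(\mathcal R-\mathcal A_{ij})(|y_i-y_j|)\sgn(y_i-y_j)\Bigr|\le\eps_0\bigl(1+\mathcal R(\rho)\bigr)\qquad\text{for all }i.
\]
Then $\diam y(t)\le D_0$ throughout, and $\rho(t)$ has a positive lower bound that depends on the path only through a lower bound for $\rho(0)$.
\end{lemma}

\begin{proof}
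We use Euclidean norms on configurations. Let $\Psi(\rho)=\int_\rho^\infty\mathcal R$, a decreasing bijection of $(0,\infty)$, and let $E_0=\sum_{i<j}\Psi(|y_i-y_j|)$. Put $\hat\rho=\Psi^{-1}(E_0/q^2)$, so that $\hat\rho\ge\rho$.

\textit{Leaving near-collisions.} Separate a closest pair by a line perpendicular to it, and translate all points on one side away from the line at unit speed. No distance decreases, and the least distance among that pair grows at unit speed. Hence $|\nabla E_0|\ge\mathcal R(\rho)/\sqrt q$. All attractive forces are $o(\mathcal R(\rho))$ as $\rho\to0$. So we can choose $\rho_0$ and $\eps_0$ such that $|y'+\nabla E_0|\le\frac12|\nabla E_0|$ whenever $\rho\le\rho_0$. While $\hat\rho\le\rho_0$, it follows that $E_0'\le-\frac13|\nabla E_0||y'|$, and so
\[
\hat\rho'=\frac{-E_0'}{q^2\mathcal R(\hat\rho)}\ge\frac{|y'|}{3q^{5/2}} .
\]
Until the first time that $\hat\rho\ge\rho_0$, the energy $E_0$ therefore does not increase, and the path has length at most $3q^{5/2}\rho_0$. At that time, if it occurs, $y$ lies in the fixed compact set
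\[
\mathcal C_0=\bigl\{\diam y\le3+6q^{5/2}\rho_0,\ E_0\le q^2\Psi(\rho_0)\bigr\}.
\]

\textit{Staying in a sublevel set.} Let $E=E_0+\sum_{i<j}\int_1^{|y_i-y_j|}\mathcal A_{ij}$. The term of each pair is bounded below and diverges at distance $0$. For the pairs of a connected graph it also diverges at infinity. So the sublevel sets of $E$ are compact. By Sard's theorem, $E$ has a regular value $E_*>\max_{\mathcal C_0}E$. On $\{E=E_*\}$, the norm $|\nabla E|$ is bounded below and $\mathcal R(\rho)$ is bounded above. The unperturbed velocity is $-\nabla E$, so after decreasing $\eps_0$ we have $E'<0$ on this level set. Hence the path never leaves $\{E\le E_*\}$ after reaching $\mathcal C_0$.
\end{proof}

\subsection{Eigenvectors of Weakly Coupled Blocks}

The next lemma is a standard fact of perturbation theory.

\begin{lemma}\label{lem:eigen}
As $t\to\infty$, let $A_t\to A$, $B_t\to B$ and $H_t\to H$ be real symmetric matrices. Suppose that $H$ is positive definite, and that $A_t$ and $A$ are positive semidefinite with a common kernel $\mathcal Z$. Then the lowest $\dim\mathcal Z$ eigenvalues of $(tA_t+B_t)\varphi=\lambda H_t\varphi$ converge to those of the form $B$ relative to $H$ on $\mathcal Z$. Their normalized eigenvectors are within $O(1/t)$ of $\mathcal Z$. If the limiting eigenvalue is simple, they converge up to sign to its eigenvector.
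\end{lemma}

\begin{proof}
The min--max principle with test space $\mathcal Z$ shows that these eigenvalues are bounded. The equation then gives $A_t\varphi=O(1/t)$, so $\varphi$ is within $O(1/t)$ of $\mathcal Z$. Take a subsequence along which the eigenvalues and $H_t$-orthonormal eigenvectors converge. Pairing the equation with vectors in $\mathcal Z$ shows that the limits are eigenpairs of the restricted problem. They form an $H$-orthonormal basis of $\mathcal Z$, so they account for its whole spectrum. The limits of the eigenvalues, and of simple eigenvectors up to sign, are thus the same for all subsequences.
\end{proof}

\subsection{Realization as a Fuzzy Nearest-Neighbor Graph}

\begin{lemma}\label{lem:data}
For each $k\ge4$ there are $d,\eta_k>0$ with the following property. Let $N\ge2$, $q=4k(N-1)$ and $|h_A-1|<\eta_k$ for $A\le N$. For all sufficiently small numbers $C_{AB}=C_{BA}>0$, there are $Nq$ points in $\R^{Nq-1}$, divided into $N$ cells of size $q$, whose fuzzy graph satisfies:
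\begin{enumerate}
\item[\textup{(i)}] every point of cell $A$ has degree $dh_A$;
\item[\textup{(ii)}] cells $A$ and $B$ are joined by $4k$ edges, each of weight $C_{AB}/(4k)$;
\item[\textup{(iii)}] as all $C_{AB}\to0$, the weights inside each cell converge to those of a connected graph.
\end{enumerate}
\end{lemma}

\begin{proof}
\textit{Edges.} Give each cell the vertex set $\{0,1\}\times\Z/(q/2)\Z$. For each of the $k-1$ shifts $s\in\{0,1,\dots,k-3\}\cup\{q/4\}$, join $(0,x)$ to $(1,x+s)$ for all $x$. Shifts $0$ and $1$ already connect the cell. Shifts $0$ and $q/4$ form $k(N-1)$ disjoint $4$-cycles. Assign $k$ of these cycles to each other cell. Match the $4k$ vertices of $A$ assigned to $B$ with the $4k$ vertices of $B$ assigned to $A$. Every vertex now has exactly $k$ neighbors.

\textit{Weights.} Let $u_0=(\log_2k-1)/(k-2)\in(0,\frac12]$, and put
\[
d=2\log_2k-1-(k-1)u_0^2>0,\qquad\beta_A^2=\tfrac12\bigl(u_0^2-d(h_A-1)\bigr).
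\]
With $\eta_k=u_0^2/d$ we have $0<\beta_A<u_0$. Define symmetric edge weights $u_{ij}$ as follows.
\begin{itemize}
\item Edges between $A$ and $B$ get the small solution $t>0$ of $2t-t^2=C_{AB}/(4k)$.
\item On a $4$-cycle of $A$ assigned to $B$, shift $0$ gets $u_0-t/2+\beta$ and shift $q/4$ gets $u_0-t/2-\beta$, where $\beta=(\beta_A^2+u_0t-3t^2/4)^{1/2}$.
\item Shift $1$ gets weight $1$, and the remaining $k-4$ shifts get $u_0$.
\end{itemize}
For small $C_{AB}$ all weights lie in $(0,1]$, and those inside cells have positive limits. At each vertex $i$ of $A$,
\[
\max_ju_{ij}=1,\qquad\sum_ju_{ij}=\log_2k,\qquad\sum_ju_{ij}^2=1+(k-2)u_0^2+2\beta_A^2 .
\]

\textit{Points.} Prescribe the distance $1+\varrho\log(1/u_{ij})$ for edges and $1+\varrho\log(2/u_{\min})$ for non-edges, where $u_{\min}$ is the least edge weight. At $\varrho=0$ these are the distances of a regular simplex, whose Gram matrix based at a vertex is positive definite. It remains so for small $\varrho>0$, and then the distances are realized in $\R^{Nq-1}$.

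The $k$ nearest neighbors of each point are its graph neighbors, and $\rho_i=1$. The value $\sigma_i=\varrho$ solves the bandwidth equation. It is the only solution, because the sum in that equation is strictly increasing in $\sigma_i$. Hence $v_{j|i}=u_{ij}$ and $v_{ij}=2u_{ij}-u_{ij}^2$. This gives (ii) and (iii), and also $d_i=2\log_2k-\sum_ju_{ij}^2=dh_A$.
\end{proof}

\subsection{From the Mean Flow to the Sampled Updates}

\begin{lemma}\label{lem:sgd}
Suppose that all $\delta_0$-paths of~\eqref{eq:mean} from $Y^0$ stay in a compact set $\mathcal C$. For every $\delta\in(0,\delta_0]$ there is $c>0$ such that the following holds with probability at least $1-\exp(-c/\alpha)$ whenever $\alpha\le c$ and $\nep\le\exp(c/\alpha)$. There is a $\delta$-path $\tilde Y$ with $\|Y_e-\tilde Y(t_e)\|_\infty\le\delta$ for all $e\le\nep$.
\end{lemma}

\begin{proof}
Modify the pair forces at distances below half the least distance occurring in $\mathcal C$, so that they become bounded and Lipschitz. We analyze the modified algorithm, with mean field $F$. An epoch has a bounded number of steps, each of size $O(\alpha_e)$. Evaluating all of them at $Y_e$ gives
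\[
Y_{e+1}-Y_e=\alpha_e\bigl(F(Y_e)+\xi_e+O(\alpha)\bigr),
\]
where the $\xi_e$ are bounded martingale differences.

Let $\bar Y(t)$ and $Z(t)$ be the piecewise linear paths with values $Y_e$ and $\sum_{e'<e}\alpha_{e'}\xi_{e'}$ at the times $t_e$. Extend $Z$ as a constant after the run. The epochs meeting a unit time interval have $\sum\alpha_e^2\le3\alpha$. By the maximal Azuma--Hoeffding inequality, $Z$ oscillates by more than $\theta$ on that interval with probability at most $C\exp(-\theta^2/(C\alpha))$, for a constant $C$. At most $\nep$ intervals $[j,j+1]$ cover the run. For fixed $\theta$ and small $c$, with probability at least $1-\exp(-c/\alpha)$ the oscillation is at most $\theta$ on all of them.

On this event, let $\tilde Z$ interpolate $Z$ linearly between integer times, and put $\tilde Y=\bar Y-Z+\tilde Z$. Then
\[
\tilde Y(0)=Y^0,\qquad\tilde Y-\bar Y=O(\theta),\qquad\tilde Y'=F(\tilde Y)+O(\theta+\alpha).
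\]
For small $\theta$ and $\alpha$, the path $\tilde Y$ is a $\delta$-path of the unmodified field until it first leaves a neighborhood of $\mathcal C$. It therefore never leaves $\mathcal C$. Every intermediate state of the algorithm is within $O(\theta+\alpha)$ of $\mathcal C$, so the modified forces are never used, and the two algorithms coincide.
\end{proof}

\end{document}
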